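# Backpropagation Thresholds for Conditional Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional distribution matching (CDM) tunes the input of a frozen generative model until its outputs follow a target distribution, using gradients backpropagated through $n$ samples. These gradients are unbiased, yet they have been observed to miss changes in mode weights. We determine what they return instead. For the exact diffusion sampler of a mixture of Gaussians of width $\sigma\to0$, with any number of modes in general position and in any dimension, the true gradient is a line integral over the Gabriel graph of the modes. Backpropagation returns the same integral with the middle of each edge deleted, and we compute the deleted length. It follows that (i) there is a sharp sample threshold, $\log n\sim\Delta^2/8\sigma^2$ for DDIM and $\log n\sim\Delta^2/6\sigma^2$ for DDPM, where $\Delta$ is the longest edge carrying flow; (ii) diffusion samplers can need an arbitrarily large power of the sample size needed by the best sampler; and (iii) below the threshold, the estimated gradient of a convex quadratic matching loss can have the wrong sign with probability tending to one.

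## 1 Introduction

A conditional generative model turns a design $x$ and noise $\eta$ into an outcome $Y=f(x,\eta)$. Meidler, Tolkowsky and Zuk (2026) introduced *conditional distribution matching*: choose $x$ so that the law of $Y$ matches a target. Their method draws $n$ outcomes and backpropagates a sample distance, such as the maximum mean discrepancy (MMD), through $f$. Many of their targets prescribe proportions between modes, so the gradient must register how $x$ moves probability from one mode to another.

They report that backpropagation does this poorly. The mode-weight term is carried by rare noise values with very large derivatives, and their remedy is finite differences, whose cost grows with the dimension of $x$. Their error bounds do not describe this failure. For an exact sampler those bounds give zero bias and variance $O(1/n)$, with a constant that depends on the second moment of the Jacobian.

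We ask what the backpropagated gradient typically equals. One might expect it to be negligible or dominated by noise. In fact it concentrates around a deterministic wrong value, which we compute for DDIM, DDPM and the rest of their one-parameter family (Proposition 1). The formula holds however slowly or quickly $n$ grows.

The formula gives the exact exponent of the sample size at which backpropagation starts to work (Corollary 1). Injected noise raises it: along a given edge, DDPM needs the $4/3$ power of the samples that DDIM needs. In the worst case over the weights, diffusion samplers pay for the longest edge of the Gabriel graph, whereas the best sampler pays only for the longest edge of a minimum spanning tree (Propositions 2 and 3). Because edges of different lengths are attenuated differently, the estimated gradient can point uphill (Corollary 3).

### 1.1 Related work

**Pathwise gradients.** Metz et al. (2021) and Suh et al. (2022) show that unbiased gradients of chaotic or stiff simulators can mislead, and Suh et al. call the finite-sample effect *empirical bias*. Gourevitch et al. (2026) differentiate through DDIM for categorical laws and find that the gradient degenerates at small terminal noise. For Gaussian mixtures, Jankowiak and Karaletsos (2019) construct pathwise estimators from the continuity equation, and Li and Zhao (2023) study the small-width limit of the Wasserstein metric on the weights in one dimension. To our knowledge, neither the limiting value of the estimator nor the dependence of its threshold on the sampler was known.

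**Multimodal generators.** Salmona et al. (2022) and Tam et al. (2026) prove that separated modes force large Lipschitz constants and large Jacobian moments in the noise variable. Moment bounds do not determine the typical value of a sample average. Ashiq et al. (2026) show, assuming that two modes dominate, that DDIM is trapped near the segment joining them and that injected noise helps it leave the midpoint. We use a similar trapping step. Our analysis concerns the exponentially rare trajectories that carry the Jacobian, and for these the noise is harmful.

**Geometry and heavy tails.** The graph is due to Gabriel and Sokal (1969). Its role in the gradient flow of a distance function is known from the flow complex (Giesen and John, 2008). The principle that $n$ samples detect only summands of size up to $n$ is classical; see Ben Arous et al. (2005) and Chatterjee and Diaconis (2018). Our work lies in locating the summands of each size.

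## 2 Backpropagation Through an Exact Diffusion Sampler

### 2.1 Problem formulation

Fix distinct modes $m_1,\dots,m_K\in\mathbb R^q$, $K\ge2$, and positive $C^1$ weights $w_i(x)$ that sum to one. The conditional law is

$$
\mathcal P_x=\sum_i w_i(x)\,\mathcal N(m_i,\sigma^2\mathrm{Id}). \tag{1}
$$

We take $x$ scalar and write a dot for $\partial_x$. For a vector design, the results on diffusion samplers apply to each partial derivative.

A sampler is *exact* if $f(x,\eta)\sim\mathcal P_x$. Let $(Y^l,J^l)$, $l\le n$, be independent copies of $(f,\partial_xf)$ at a fixed $x$. For a vector field $\psi$, backpropagation computes

$$
\widehat G_n(\psi)=\frac1n\sum_{l=1}^n\langle\psi(Y^l),J^l\rangle . \tag{2}
$$

**Problem 1 (Typical value).** Find $\widehat G_n(\psi)$ to leading order, in probability, as $\sigma\to0$ and $n\to\infty$.

**Problem 2 (Sample threshold).** Find how fast $n$ must grow for backpropagation to be *consistent*, meaning that $\widehat G_n(\nabla g)-\partial_x\mathbb E\,g(Y)\to0$ in probability for every $g\in C_c^\infty$.

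### 2.2 Preliminaries: diffusion samplers and the Gabriel graph

We index the reverse diffusion by the precision $t\in(0,T]$, where $T=\sigma^{-2}$. Let $p_t$ be the density of (1) with variance $1/t$. The posterior over modes and the exact denoiser are

$$
\pi_i(t,y)\propto w_i e^{-t|y-m_i|^2/2},\qquad M(t,y)=\sum_i\pi_i(t,y)\,m_i .
$$

For a noise parameter $\gamma\ge0$, put

$$
a=\frac{1+\gamma^2}{2},\qquad \kappa=\frac{(1+\gamma^2)^2}{2(1+2\gamma^2)} .
$$

The sampler follows

$$
dY_t=\frac at\bigl(M(t,Y_t)-Y_t\bigr)\,dt+\frac\gamma t\,dB_t . \tag{3}
$$

Up to a deterministic change of scale and time, $\gamma=0$ is continuous-time DDIM (Song et al., 2021) and $\gamma=1$ is DDPM (Ho et al., 2020). To start from pure noise, let $\eta$ be a standard Brownian motion in $\mathbb R^q$, set $W_t=\eta(t^{\gamma^2})$, and solve

$$
t^aY_t=W_t+\int_0^t as^{a-1}M(s,Y_s)\,ds . \tag{4}
$$

Then $f(x,\eta)=Y_T$ is exact (Appendix A.1).

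A segment $e=[m_i,m_j]$ is a *Gabriel edge* if the closed ball with diameter $e$ contains no other mode. We orient each edge and write $o_e$ for its midpoint, $\ell_e$ for half its length, and $u_e$ for its unit direction from $m_i$ to $m_j$.

**Assumption 1 (General position).** No three modes form a right triangle.

This assumption is in force throughout. It holds automatically if $q=1$ or $K=2$.

### 2.3 Theoretical analysis

The *visible part* $e_{\rm vis}$ of an edge consists of its points within distance

$$
r_e=\ell_e\min\Bigl\{1,\Bigl(\frac{\sigma^2\log n}{\kappa\,\ell_e^2}\Bigr)^{a}\Bigr\} \tag{5}
$$

of an endpoint. All these radii have the order of $\rho=\min\{1,(\sigma^2\log n)^a\}$. Integrals over edges are with respect to length.

**Proposition 1 (Law of the backpropagated gradient).** *Fix $x$ and $\gamma$. There are numbers $F_e=F_{ij}=-F_{ji}$ on the Gabriel edges, independent of $\sigma$ and $n$ and satisfying $\sum_iF_{ij}=\dot w_j$, with the following property. For every bounded continuous $\psi$, as $\sigma\to0$ and $n\to\infty$ at any relative rate,*

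$$
\mathbb E\,\widehat G_n(\psi)\to\sum_eF_e\int_e\langle\psi,u_e\rangle,
\qquad
\widehat G_n(\psi)=\sum_eF_e\int_{e_{\rm vis}}\langle\psi,u_e\rangle+o_{\mathbb P}(\rho). \tag{6}
$$

*Moreover, $n^{-1}\sum_l|J^l|=O_{\mathbb P}(\rho)$.*

The flow $F_{ij}$ is the net rate at which increasing $x$ moves outcomes from mode $i$ to mode $j$. If the Gabriel graph is a tree, $\dot w$ determines it.

**Corollary 1 (Sharp threshold).** *Suppose $\dot w\ne0$ and $\sigma^2\log n\to\alpha\in[0,\infty]$. Let $\Delta$ be the length of the longest edge with $F_e\neq0$. Backpropagation is consistent if and only if*

$$
\alpha\ \ge\ \frac{(1+\gamma^2)^2}{1+2\gamma^2}\cdot\frac{\Delta^2}{8}.
$$

**Proposition 2 (Every Gabriel edge is used).** *For every $\gamma$ and every Gabriel edge $e$, there are positive weights $w$ and a derivative $\dot w$ for which $F_e\ne0$.*

In the worst case, then, $\Delta$ is the length of the longest Gabriel edge. The following elementary benchmark shows what other samplers can achieve. Let $\Delta_0$ be the length of the longest edge of a minimum spanning tree of the modes.

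**Proposition 3 (Best possible sampler).** *Let $\sigma^2\log n\to\alpha$. For any weights, some exact sampler is consistent whenever $\alpha>\Delta_0^2/8$. If $\alpha<\Delta_0^2/8$, there is a $\dot w$ for which no exact sampler is consistent.*

The law carries over to the CDM loss $\mathcal L(x)=\mathrm{MMD}^2(\mathcal P_x,\mathcal G)$. Let $\mathsf k$ be a fixed kernel whose feature map is bounded and $C^1$ with bounded derivative, such as a Gaussian kernel. Let $\widehat{\mathcal L}$ be the unbiased U-statistic built from $n$ outcomes and a diverging number of target samples.

**Corollary 2 (MMD gradient).** *If the target $\mathcal G$ converges weakly to $\mathcal G_0$ as $\sigma\to0$, then*

$$
\partial_x\widehat{\mathcal L}=2\sum_eF_e\int_{e_{\rm vis}}\langle\nabla g,u_e\rangle+o_{\mathbb P}(\rho),
\qquad g=\sum_iw_i\mathsf k(\cdot,m_i)-\int\mathsf k(\cdot,y)\,d\mathcal G_0(y).
$$

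**Outline of the proof.** We weight trajectories by the size of their Jacobian. A volume argument shows that the weighted trajectories lie near Gabriel edges. One that ends at distance $r$ from the nearer endpoint stayed near the midpoint until time $T(r/\ell_e)^{1/a}$. While it stayed there, its Jacobian grew at exponential rate $\kappa\ell_e^2$. Requiring the Jacobian to be at most $n$ gives (5). Appendix A contains the proofs.

## 3 Examples

### 3.1 Two modes: logarithmic returns to sampling

Take two modes at distance $\Delta$, with $\dot w\ne0$, and a test function that is linear and nonconstant between them. Below the threshold, the ratio of the backpropagated gradient to the true gradient is asymptotic in probability to

$$
\frac{\sigma\sqrt{8\log n}}{\Delta}\quad\text{for DDIM},\qquad
\frac{6\sigma^2\log n}{\Delta^2}\quad\text{for DDPM}.
$$

Doubling the fraction recovered by DDIM requires replacing $n$ by $n^4$.

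### 3.2 Many modes: an unbounded gap

Place two modes at $(\pm1,0)$. Join them by a chain of modes in general position, lying outside the closed unit disc and spaced at most $\varepsilon$ apart. The first two modes span a Gabriel edge of length $2$, while $\Delta_0\le\varepsilon$. For the weights in Proposition 2, the threshold exponent of the diffusion sampler is at least $4/\varepsilon^2$ times that of the sampler in Proposition 3.

### 3.3 Three modes: the wrong sign

Take modes $0,1,5$ on the line, weights $w(x)=(\frac13,\frac13,\frac13)+x(2,-3,1)$, target $\mathcal G=\mathcal P_0$, and kernel $\mathsf k(y,y')=e^{-(y-y')^2/800}$. The population loss is a positive multiple of $x^2$.

**Corollary 3 (Sign reversal).** *Fix $0<|x|<1/9$ and any $\gamma\ge0$. If $\sigma\to0$ and $n\to\infty$ with $n\le e^{1/(8\sigma^2)}$, then $\partial_x\widehat{\mathcal L}$ and $\partial_x\mathcal L$ have opposite signs with probability tending to one.*

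*Proof.* The flows are $F_{12}=-2$ and $F_{23}=1$. In Corollary 2 we have $g=xg_0$, where

$$
g_0'(y)=-2\int_0^1\partial_1\partial_2\mathsf k(y,y')\,dy'+\int_1^5\partial_1\partial_2\mathsf k(y,y')\,dy' .
$$

With $v=(y-y')/20$, we have $400\,\partial_1\partial_2\mathsf k=(1-v^2)e^{-v^2/2}\in[0.9,1]$ on $[0,5]^2$. Hence $400g_0'\in[1.6,2.2]$ on $[0,5]$.

Since $\sigma^2\log n\le1/8\le\kappa/4$, both radii are given by $r_e=\ell_e^{-\gamma^2}(\sigma^2\log n/\kappa)^a$. In particular $r_{23}\le r_{12}$, so

$$
\frac{\partial_x\widehat{\mathcal L}}{2x}\le\frac{-6.4\,r_{12}+4.4\,r_{23}}{400}+o_{\mathbb P}(\rho)\le-\frac{r_{12}}{200}+o_{\mathbb P}(\rho).
$$

Finally, $r_{12}$ is a positive constant times $\rho$. ∎

Here the sampler is exact, the estimator is unbiased, the target is attainable and the loss is convex. A gradient step still moves away from the solution, and no positive rescaling of the step corrects it.

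## 4 Conclusion

Backpropagation through a diffusion sampler computes a truncated line integral over the Gabriel graph. The truncation determines its typical value, its sample threshold and its sign errors. Samplers with identical output laws can therefore differ exponentially in their usefulness for CDM.

**Limitations and future work.** We treat exact scores, continuous time, equal isotropic covariances, and designs that change only the weights. The results are asymptotic for fixed modes and dimension, and we give no convergence rate in (6). Learned few-step samplers are not covered. On graphs with cycles we have no closed form for $F_e$, and we do not know whether every edge carries flow for generic weights.

## Appendix A. Analysis of the Backpropagated Estimator

### A.1 Setup and notation

Put $R=\max_i|m_i|$, $d=a(q-1)$ and $\lambda=1+\log(1/\min_iw_i)$. The Jacobian is linear in $\dot w$, so we may assume $|\dot w_i|\le w_i$. Constants $c,C>0$ may change from line to line. In Sections A.1 and A.2 and in (15), they depend only on the modes, on $\gamma$, and on the radius $\delta$ chosen below. Elsewhere they may also depend on fixed weights.

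Let $\Sigma(t,y)$ be the covariance of the modes under $\pi(t,y)$. We write $\|\cdot\|$ for the operator norm and $\nabla^2$ for the Laplacian. Then

$$
\nabla\log p_t=t(M-y),\qquad \partial_yM=t\Sigma,\qquad \operatorname{tr}\Sigma\le R^2 .
$$

**Exactness.** Equation (4) is an ODE for $t^aY_t-W_t$. Its right side is $aR^2$-Lipschitz in the state and bounded by $aRt^{a-1}$. It therefore has a unique solution, which is $C^1$ in $x$ and satisfies (3).

Since $\partial_tp_t=-\nabla^2p_t/(2t^2)$ and $a-\gamma^2/2=1/2$, the densities $p_t$ solve the Fokker–Planck equation of (3). Restart the process at time $\varepsilon$ from $m_\iota+\varepsilon^{-a}W_\varepsilon\sim p_\varepsilon$, where $\iota\sim w$ is independent. The restarted process has marginals $p_t$, and restarting changes $t^aY_t$ by at most $2R\varepsilon^ae^{aR^2t}$. Letting $\varepsilon\to0$ gives $Y_t\sim p_t$.

**Trajectories.** A *trajectory* is a solution, for a given $W$, of

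$$
y_t=(s/t)^ay_s+t^{-a}\int_s^tar^{a-1}M(r,y_r)\,dr+t^{-a}(W_t-W_s),\qquad 1\le s\le t. \tag{7}
$$

The first two terms form a convex combination of $y_s$ and values of $M$. Along a trajectory, define

$$
A_{s,t}=a\int_s^t\|\Sigma\|\,dr,\qquad D_{s,t}=a\int_s^t\bigl(\operatorname{tr}\Sigma-\|\Sigma\|\bigr)\,dr\ \ge0 .
$$

By Liouville's formula, $y_s\mapsto y_T$ is a diffeomorphism with determinant $(s/T)^{aq}e^{A_{s,T}+D_{s,T}}$.

**The weighted measure.** The Jacobian $J_t=\partial_xY_t$ satisfies

$$
\frac{d}{dt}(t^aJ_t)=a\Sigma\,t^aJ_t+at^{a-1}\dot M,\qquad
\dot M=\sum_i\pi_i\frac{\dot w_i}{w_i}(m_i-M). \tag{8}
$$

Here $|\dot M|\le2R\sum_{i\ne j}\pi_i\pi_j$. Grönwall's inequality gives $|J_1|\le C$ and

$$
|J_T|\le CT^{-a}e^{A_{1,T}}+\int_1^T\frac as\,(s/T)^ae^{A_{s,T}}|\dot M(s,Y_s)|\,ds\le Ce^{A_{1,T}} .
$$

In particular $J_T$ is bounded for fixed $T$, which justifies differentiation under expectations.

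We have $p_s\pi_i\pi_j\le p_s\sqrt{\pi_i\pi_j}$, which is at most the geometric mean of two Gaussian densities with distinct centres. So for some $b>0$ depending only on the modes, and all $s\ge1$,

$$
p_s(y)|\dot M(s,y)|\le Ce^{-2b(s+|y|^2)},\qquad p_1(y)\le Ce^{-2b(1+|y|^2)} .
$$

From now on, $(y_t)_{1\le t\le T}$ is the trajectory with endpoint $y_T=z$. Define

$$
\mathbb J_T(E)=\mathbb E\bigl[|J_T|\mathbf 1_E\bigr],\qquad
\mathbb M_{s,T}(E)=T^d\int_{\mathbb R^q}\mathbb E\bigl[e^{-D_{s,T}}e^{-2b(s+|y_s|^2)}\mathbf 1_E\bigr]\,dz .
$$

Suppose that, for each $s$, the event $E$ forces $(Y_t)_{s\le t\le T}$ into a set of paths $E^s$. The variable $Y_s\sim p_s$ is independent of the later increments of $W$. Changing variables from $y_s$ to $z$ therefore gives

$$
\mathbb J_T(E)\le C\,\mathbb M_{1,T}(E^1)+C\int_1^T\mathbb M_{s,T}(E^s)\,ds . \tag{9}
$$

The same calculation bounds $T^{-a}\mathbb Ee^{A_{1,T}}$ by $C$ times the total mass of $\mathbb M_{1,T}$. Also, (7) gives $|z-T^{-a}(W_T-W_s)|\le R+|y_s|$. Hence, for every $W$,

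$$
\int e^{-b|y_s|^2}\,dz\le C. \tag{10}
$$

**Tubes.** Let $\Gamma$ be the union of the Gabriel edges. It contains every mode, because the segment to a nearest neighbour is a Gabriel edge. If $y\in e=[m_i,m_j]$ and $k\ne i,j$, then

$$
|y-m_k|>\ell_e-|y-o_e|=\min\{|y-m_i|,|y-m_j|\}.
$$

Two edges through a non-mode point would thus share its nearest mode, and one would contain the other, which is impossible. So edges meet only at endpoints.

Fix $\delta\in(0,1)$ small enough that, on the closed $\delta$-neighbourhood $e^\delta$ of each edge, every other mode remains strictly farther than the nearer endpoint. Everything below holds for any sufficiently small $\delta$.

For $y\in e^\delta$ and $t\ge C\lambda$, the other modes have posterior mass at most $e^{-ct}$. With $\xi=\langle y-o_e,u_e\rangle$ and $h=\frac12\log(w_j/w_i)$, this gives

$$
M=o_e+\ell_e\tanh(t\ell_e\xi+h)\,u_e+O(e^{-ct}),\qquad
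\|\Sigma\|=\ell_e^2\operatorname{sech}^2(t\ell_e\xi+h)+O(e^{-ct}). \tag{11}
$$

**Trapping.** For $t_0\ge1$, let $N(t_0)$ be the event that $\sup_{r\le t}|W_r|>\delta t^a/8$ for some $t\ge t_0$. Since $2a-\gamma^2=1$, the reflection principle on dyadic intervals gives $\mathbb P(N(t_0))\le Ce^{-ct_0}$.

Suppose $t_0\ge C\lambda$ and $N(t_0)$ fails. Then a trajectory that lies in $e^{\delta/2}$ at some time $t\ge t_0$ stays in $e^\delta$ afterwards. Indeed, while it is in $e^\delta$ we have $M\in e^{\delta/2}$. By (7) and convexity, it then stays within $3\delta/4$ of $e$.

### A.2 Localization on the Gabriel graph

For $\beta\in(0,1]$, let $\widetilde M$ be the mean of the modes under the tempered posterior $\tilde\pi_i\propto\pi_i^\beta$.

**Lemma 1 (Drift away from the graph).** *There is $c_0>0$ such that, for each $\beta$, there is $C_\beta$ with*

$$
\langle y-\widetilde M,\,y-M\rangle\ge c_0-C_\beta\bigl(\operatorname{tr}\Sigma-\|\Sigma\|\bigr)
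$$

*whenever $|y|\le R+2$, $\operatorname{dist}(y,\Gamma)\ge\delta/2$ and $t\ge C_\beta\lambda$.*

*Proof.* Suppose this fails for some $\beta$. The inner product is bounded, so there is a sequence of weights, times and points along which it is below $c_0$, while $\lambda/t\to0$ and $\operatorname{tr}\Sigma-\|\Sigma\|\to0$. Pass to a limit $(y,\pi)$.

The limit $\pi$ is supported on the modes nearest to $y$, and its covariance has rank at most one. Its support lies on both a sphere and a line, so it has at most two points. If it has one, the inner product is $|y-m_i|^2\ge\delta^2/4$.

If it has two, let $o$ be their midpoint and $\ell$ half their distance. Then $y-o$ is orthogonal to their segment. The points $M$ and $\widetilde M$ lie on the same closed half of that segment, so the inner product is at least $|y-o|^2$. For a Gabriel pair, $|y-o|\ge\delta/2$. For any other pair, Assumption 1 gives a mode with $|m_k-o|<\ell$. Since $|y-m_k|\ge\ell$, we get $|y-o|\ge\ell-|m_k-o|>0$.

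These finitely many positive lower bounds do not depend on $\beta$. Choosing $c_0$ below all of them gives a contradiction. ∎

For an integer $k\le T$, let $E_{k,e}$ be the event that $y_t\in e^\delta$ throughout $[k,T]$, and let $E_k=\bigcup_eE_{k,e}$. For $k>T$, let $E_k$ be the sure event.

**Lemma 2 (Localization).** *For all $1\le s\le T$ and all integers $k\ge C\lambda$,*

$$
\mathbb M_{s,T}(E_k)\le Ce^{-bs}k^d,\qquad \mathbb M_{s,T}(E_k^c)\le Ce^{-bs}e^{-c\sqrt k}.
$$

*Proof.*

*Step 1: Volume.* On $E_{k,e}$, equations (7) and (11) place $z-T^{-a}(W_T-W_k)$ within $C(k/T)^a$ of $e$. For each $W$, these endpoints have volume at most $C(k/T)^d$. Using (10) when $k>T$, we obtain in all cases

$$
T^d\int\mathbf 1_{E_k}e^{-b|y_s|^2}\,dz\le Ck^d . \tag{12}
$$

This proves the first bound.

*Step 2: Late arrival forces expansion in a second direction.* Let $k\le T$ and $t_0=k/\Lambda$, with the constant $\Lambda$ chosen below. Suppose that $E_k$ and $N(t_0)$ both fail and that $s(1+|y_s|)^2\le t_0$. Since $a\ge1/2$, equation (7) gives $|y_t|\le R+2$ on $[t_0,k]$. Trapping gives $\operatorname{dist}(y_t,\Gamma)\ge\delta/2$ on the same interval.

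Consider the potential

$$
\phi_t(y)=-\frac1{\beta t}\log\sum_iw_i^\beta e^{-\beta t|y-m_i|^2/2}.
$$

Direct differentiation gives $\nabla\phi_t=y-\widetilde M$, $\nabla^2\phi_t\ge-\beta tR^2$, and

$$
-\partial_t\phi_t=\frac1{\beta t^2}\sum_i\tilde\pi_i\log\frac{\tilde\pi_i}{w_i^\beta}\ge-\frac{\log K}{\beta t^2}.
$$

Fix $z$. Since the noise is additive, $y_t$ is a diffusion in reversed time with the opposite drift. It is adapted to the filtration $\mathcal F_t$ generated by the increments of $W$ on $[t,T]$. On the event under consideration, Itô's formula gives

$$
\phi_{t_0}(y_{t_0})-\phi_k(y_k)=\int_{t_0}^k\Bigl[\frac at\langle y_t-\widetilde M,y_t-M\rangle+\frac{\gamma^2}{2t^2}\nabla^2\phi_t-\partial_t\phi_t\Bigr]dt+S_k .
$$

Here $S_k$ is the martingale term, run from $k$ down to $t_0$ and stopped as soon as $|y_t|>R+2$. Its quadratic variation is at most $C/t_0$, so $\mathbb P(|S_k|>1\mid\mathcal F_k)\le2e^{-ck}$.

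Once $t_0\ge\lambda+1/\beta$, the left side is at most a constant $C_1$ depending only on $R$ and $K$. Choose $\beta$ with $\gamma^2\beta R^2\le ac_0/2$. Then choose $\Lambda$ with $\frac12ac_0\log\Lambda=C_1+2$. For $k\ge C\lambda$, Lemma 1 applies and $\log K/(\beta t_0)\le ac_0/4$. If $|S_k|\le1$, it follows that

$$
C_1+1\ge\tfrac12ac_0\log\Lambda-C_\beta D_{t_0,k}/t_0 .
$$

Hence $D_{s,T}\ge D_{t_0,k}\ge ck$.

*Step 3: Summation.* If $s(1+|y_s|)^2>t_0$, then $s+|y_s|^2\ge c\sqrt k$. Together with Step 2, this shows that on $E_k^c$,

$$
e^{-D_{s,T}}e^{-b(s+|y_s|^2)}\le Ce^{-c\sqrt k}+\mathbf 1_{N(k/\Lambda)}+\mathbf 1_{\{|S_k|>1\}} .
$$

Multiply by $T^de^{-b(s+|y_s|^2)}\mathbf 1_{E_{k+1}}$ and integrate. Since (12) holds for every $W$, the first two terms contribute at most $Ce^{-bs}k^de^{-c\sqrt k}$.

The third term vanishes outside $E_{k+1}\cap\{|y_k|\le R+2\}$. For fixed $z$, this event is $\mathcal F_k$-measurable. For fixed $W$, its volume in $z$ is at most $C(k/T)^d$, by Step 1 if $k+1\le T$ and by (7) otherwise. Dropping $e^{-b|y_s|^2}$ and conditioning on $\mathcal F_k$ bounds its contribution by $Ce^{-bs}k^de^{-ck}$.

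Thus $\mathbb M_{s,T}(E_{k+1}\setminus E_k)\le Ce^{-bs}e^{-c\sqrt k}$. Summing from $k$ to $\lfloor T\rfloor$ completes the proof. ∎

Combining Lemma 2 with (9) gives

$$
\mathbb E|J_T|+T^{-a}\mathbb Ee^{A_{1,T}}\le C\lambda^d\quad(T\ge1),\qquad
\mathbb J_T(Y_T\notin\Gamma^\delta)\le Ce^{-c\sqrt T}\quad(T\ge C\lambda). \tag{13}
$$

### A.3 Size of the Jacobian along an edge

On each edge, define $I(o_e+\xi u_e)=\kappa\ell_e^2(1-|\xi|/\ell_e)^{1/a}$. This function is continuous on $\Gamma$. Extend it to a continuous, compactly supported function on $\mathbb R^q$.

**Lemma 3 (Jacobian profile).** *Fix the weights.*

*(a) For every $y$, $\ \lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathbb J_T(|Y_T-y|\le\varepsilon)=0$.*

*(b) For every $\varepsilon>0$, $\ \mathbb J_T\bigl(\bigl|T^{-1}\log|J_T|-I(Y_T)\bigr|>\varepsilon\bigr)\to0$ as $T\to\infty$.*

*Proof.*

*Step 1: Reduction to one coordinate.* By (9) and Lemma 2, the event $E_k^c$ contributes arbitrarily little for large $k$, uniformly in $T$. The factor $e^{-bs}$ allows dominated convergence in $s$. It therefore suffices to work under $\mathbb M_{s,T}$ on $E_{k,e}$, with $s$, $k$ and $e$ fixed.

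Write $\ell=\ell_e$ and $\xi=\langle z-o_e,u_e\rangle$. Given $W$, the transverse part of $z$ lies in a $(q-1)$-dimensional ball of radius $C(k/T)^a$. Also, $z$ lies within $C(k/T)^a+T^{-a}|W_T-W_k|$ of $e$, and this distance tends to zero in mean. So for any event $H$ determined by $(\xi,W)$,

$$
\mathbb M_{s,T}(E_{k,e}\cap H)\le Ck^d\int_{-\ell}^{\ell}\mathbb P\bigl((\xi,W)\in H\bigr)\,d\xi+o(1). \tag{14}
$$

Restricting $\xi$ to an interval of length $2\varepsilon$ proves (a).

*Step 2: Comparison with two modes.* Let $\xi_t=\langle y_t-o_e,u_e\rangle$. Let $\bar\xi_t$ solve the scalar version of (7), with denoiser $\ell\tanh(t\ell\bar\xi_t+h)$, noise $\langle W,u_e\rangle$, and endpoint $\bar\xi_T=\xi$. It depends only on $(\xi,W)$.

The difference $t^a(\xi_t-\bar\xi_t)$ contains no noise term and vanishes at $T$. By (11) and the monotonicity of $\tanh$, its absolute value has derivative at least $-Ce^{-ct}$ almost everywhere on $[k,T]$. It is therefore at most $Ce^{-ct}$ there. With $\zeta_t=t\ell\bar\xi_t+h$, we obtain

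$$
A_{s,T}=a\ell^2\int_1^T\operatorname{sech}^2\zeta_t\,dt+O(s+k).
$$

*Step 3: Time spent at the midpoint.* Fix $0<|\xi|<\ell$, put $\theta=(1-|\xi|/\ell)^{1/a}$, and take $0<\tau<\theta$. For $r\in[\tau,1]$,

$$
r^a\bar\xi_{rT}=\xi-\int_r^1av^{a-1}\ell\tanh\zeta_{vT}\,dv-T^{-a}\langle W_T-W_{rT},u_e\rangle .
$$

The last term tends to zero uniformly in probability. Along any subsequence on which it does so almost surely, the left sides are precompact by Arzelà–Ascoli.

Every limit $X$ is Lipschitz, has $X(1)=\xi$, and satisfies $|X|'=a\ell r^{a-1}$ wherever $X\ne0$. Thus $|X|$ is nondecreasing and equals $(|\xi|-\ell(1-r^a))_+$, which is positive exactly when $r>\theta$. Consequently, in probability,

$$
\sup_{\tau T\le t\le\theta T}|\bar\xi_t|\to0,\qquad \frac1T\int_{\theta T}^T\operatorname{sech}^2\zeta_t\,dt\to0 .
$$

*Step 4: Growth rate at the midpoint.* In reversed time, $\zeta$ has drift $-a\ell^2\tanh\zeta-(1-a)\ell\bar\xi$ and diffusion coefficient $\gamma\ell$. Itô's formula gives

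$$
\log\frac{\cosh\zeta_{\tau T}}{\cosh\zeta_{\theta T}}
=\int_{\tau T}^{\theta T}\Bigl[-a\ell^2\tanh^2\zeta+\frac{\gamma^2\ell^2}2\operatorname{sech}^2\zeta-(1-a)\ell\bar\xi\tanh\zeta\Bigr]dt+O_{\mathbb P}(\sqrt T).
$$

By Step 3, the left side and the integral of the last term are $o_{\mathbb P}(T)$. Substituting $\tanh^2=1-\operatorname{sech}^2$ yields

$$
\frac1T\int_{\tau T}^{\theta T}\operatorname{sech}^2\zeta_t\,dt\to\frac{a(\theta-\tau)}{a+\gamma^2/2}.
$$

Now let $\tau\to0$ and use $\kappa=a^2/(a+\gamma^2/2)$. In probability,

$$
\frac{a\ell^2}T\int_1^T\operatorname{sech}^2\zeta_t\,dt\to\kappa\ell^2\theta=I(o_e+\xi u_e).
$$

*Step 5: Return to the Jacobian.* We have $0\le A_{1,T}-A_{s,T}\le Cs$, and $I$ is uniformly continuous. Steps 1–4 and bounded convergence in (14) therefore give

$$
\mathbb J_T\bigl(|A_{1,T}/T-I(Y_T)|>\varepsilon\bigr)\to0 .
$$

We already know that $|J_T|\le Ce^{A_{1,T}}$. In the other direction, (13) gives

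$$
\mathbb J_T\bigl(|J_T|\le e^{A_{1,T}-\varepsilon T}\bigr)\le e^{-\varepsilon T}\,\mathbb Ee^{A_{1,T}}\to0 .
$$

This proves (b). ∎

### A.4 The limiting flow

**Lemma 4 (Flow).** *There are numbers $F_e$ with $\sum_iF_{ij}=\dot w_j$ such that, for every bounded continuous $\psi$,*

$$
\mathbb E\langle\psi(Y_T),J_T\rangle\to\sum_eF_e\int_e\langle\psi,u_e\rangle .
$$

*Proof.*

*Step 1: Subsequential limits.* By (13), the vector measures $\mathbb E[J_T;Y_T\in\cdot\,]$ are bounded and tight, and every limit $\mathbf j$ is carried by $\Gamma$. By Lemma 3(a), $\mathbf j$ has no atoms. Exactness gives

$$
\int\langle\nabla g,d\mathbf j\rangle=\sum_i\dot w_ig(m_i)\qquad(g\in C_c^\infty).
$$

Take $g$ supported near a compact part of the interior of $e$. Choosing $g=\chi(\xi)\langle y-o_e,u'\rangle$ near $e$, with $u'\perp u_e$, shows that $\mathbf j$ is parallel to $u_e$ there. Choosing $g=\chi(\xi)$ near $e$ shows that it is a constant multiple $F_eu_e$ of length. General $g$ then gives $\sum_iF_{ij}=\dot w_j$.

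*Step 2: Uniqueness of the limit.* Let $\chi$ be smooth, supported in $[-\delta,\delta]$, with integral one. Let $\omega$ be $\chi(\xi)u_e$ times a smooth cutoff that equals one within $2\delta$ of the line through $e$ and vanishes beyond $3\delta$. For small $\delta$, the field $\omega$ vanishes near the modes and near the tubes of the other edges. It is then locally a gradient on a neighbourhood of $\Gamma^\delta$.

Write $\mu=a(M-y)/t$, so that $dJ_t/dt=(\partial_y\mu)J_t+\dot\mu$. Itô's formula and the chain rule give

$$
\begin{aligned}
\frac d{dt}\mathbb E\langle\omega(Y_t),J_t\rangle
={}&\partial_x\mathbb E\Bigl[\langle\omega,\mu\rangle+\frac{\gamma^2}{2t^2}\operatorname{div}\omega\Bigr]\\
&+\mathbb E\Bigl\langle(\partial_y\omega-\partial_y\omega^{\top})\mu+\frac{\gamma^2}{2t^2}(\nabla^2\omega-\nabla\operatorname{div}\omega),\,J_t\Bigr\rangle .
\end{aligned}
$$

The first term equals $-(2t^2)^{-1}\int\dot p_t\operatorname{div}\omega$. This is $O(e^{-ct})$, because $\omega$ vanishes near the modes. The field in the second term is bounded and vanishes on $\Gamma^\delta$, so (13) bounds that term by $Ce^{-c\sqrt t}$.

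The derivative is thus integrable in $t$, and all subsequential limits have the same $F_e$. Moreover, with constants independent of the weights,

$$
\bigl|\mathbb E\langle\omega(Y_T),J_T\rangle-F_e\bigr|\le Ce^{-c\sqrt T}\qquad(T\ge C\lambda). \tag{15}
$$

∎

### A.5 Proof of Proposition 1 and its corollaries

Lemma 4 gives the expectation in (6). For the remaining claims, we may pass to a subsequence along which $T^{-1}\log n\to\alpha\in[0,\infty]$.

*Step 1: The case $\alpha>0$.* Here $\rho$ stays bounded away from zero, and (13) gives $n^{-1}\sum_l|J^l|=O_{\mathbb P}(1)$. The set $\{y\in\Gamma:I(y)=\alpha\}$ is finite, so (13) and Lemma 3(a) imply

$$
\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathbb J_T\bigl(|I(Y_T)-\alpha|\le\varepsilon\bigr)=0 .
$$

Discard this event and, by Lemma 3(b), a further event of vanishing $\mathbb J_T$-mass. On the rest, $|J_T|/n$ is exponentially small if $I(Y_T)<\alpha$ and exponentially large otherwise. Hence

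$$
n\,\mathbb P(|J_T|>n)+\frac1n\mathbb E\bigl[|J_T|^2;|J_T|\le n\bigr]
=\int\min\Bigl\{\frac{|J_T|}n,\frac n{|J_T|}\Bigr\}\,d\mathbb J_T\to0 .
$$

Truncation and Chebyshev's inequality now give

$$
\widehat G_n(\psi)=\mathbb E\bigl[\langle\psi(Y_T),J_T\rangle;\,|J_T|\le n\bigr]+o_{\mathbb P}(1).
$$

Replace the indicator of $\{|J_T|\le n\}$ by a continuous $[0,1]$-valued function of $I(Y_T)$ that agrees with $\mathbf 1_{\{I<\alpha\}}$ when $|I-\alpha|>\varepsilon$. Apply Lemma 4 and let $\varepsilon\to0$. The limit is

$$
\sum_eF_e\int_{e\cap\{I<\alpha\}}\langle\psi,u_e\rangle .
$$

Solving $I<\alpha$ on $e$ gives the limit of the radius (5).

*Step 2: The case $\alpha=0$.* Put $T'=L\log n$ for a large constant $L$. Eventually $T'<T$. A sample lies within $\delta/2$ of a mode at time $T'$ with probability at least $1-Ce^{-cT'}$. The trapping argument also applies to a single mode. So for large $L$, with probability tending to one, each of the $n$ trajectories stays within $\delta$ of one mode throughout $[T',T]$.

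On this event $\|\Sigma\|+|\dot M|\le Ce^{-ct}$, and (8) gives

$$
(T/T')^aJ^l_T=J^l_{T'}+O(e^{-cT'})\bigl(1+|J^l_{T'}|\bigr).
$$

Since $(T'/T)^a=L^a\rho$, equation (13) yields $n^{-1}\sum_l|J_T^l|=O_{\mathbb P}(\rho)$. Also, $\log n=o(T)$ implies that the largest distance from an outcome $Y_T^l$ to its mode tends to zero in probability.

Let $\tilde\psi$ be bounded and continuous, and equal to $\psi(m_i)$ within $\delta$ of each $m_i$. Then

$$
(T/T')^a\,\widehat G_n(\psi)=\frac1n\sum_l\langle\tilde\psi(Y^l_{T'}),J^l_{T'}\rangle+o_{\mathbb P}(1).
$$

Apply Step 1 at time $T'$, with $\alpha=1/L$. For large $L$, the radii $r_e'=\ell_e(L\kappa\ell_e^2)^{-a}$ are below $\delta$. The right side therefore converges to $\sum_eF_er_e'\langle\psi(m_i)+\psi(m_j),u_e\rangle$. Since $r_e=(T'/T)^ar'_e\to0$ and $\psi$ is continuous, this is (6). ∎

*Proof of Corollary 1.* If $\alpha\ge\kappa\Delta^2/4$, every edge with nonzero flow is fully visible in the limit, and (6) gives consistency.

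If $0<\alpha<\kappa\Delta^2/4$, some such edge has a limiting gap with both ends in its interior. The limiting error is minus the sum, over gaps, of $F_e$ times the increment of $g$ across the gap. It is nonzero if $g$ equals one at an end of this gap and zero at all other gap ends.

If $\alpha=0$, the estimator tends to zero. The true gradient tends to $\sum_i\dot w_ig(m_i)$, which is nonzero for some $g$. ∎

*Proof of Corollary 2.* We have $\partial_x\widehat{\mathcal L}=\frac2n\sum_l\langle\nabla\hat g_l(Y^l),J^l\rangle$. Here $\hat g_l$ is the empirical kernel mean of the other $n-1$ outcomes, minus that of the target sample. These functions converge to $g$ in the kernel's Hilbert norm, in probability and uniformly in $l$.

The feature map has bounded derivative, so $\max_l\sup_y|\nabla\hat g_l-\nabla g|=o_{\mathbb P}(1)$. Since $n^{-1}\sum_l|J^l|=O_{\mathbb P}(\rho)$, we get $\partial_x\widehat{\mathcal L}=2\widehat G_n(\nabla g)+o_{\mathbb P}(\rho)$. Now apply (6). ∎

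### A.6 Comparison of samplers

*Proof of Proposition 2.* The case $K=2$ is immediate. Otherwise let $e=[m_i,m_j]$, give every other mode weight $\varepsilon$, and take $w_i=w_j\ge1/4$. Put $\dot w_j=-\dot w_i=1/4$, with the other derivatives zero. We show that $F_e\to1/4$ as $\varepsilon\to0$. All constants in this proof are independent of $\varepsilon$.

*Step 1: Reduction.* Take $T=C\lambda$ as in (15). Let $g(y)=\int_{-\infty}^{\xi}\chi$, with $\chi$ from Step 2 of Lemma 4. Exactness gives $\mathbb E\langle\nabla g(Y_T),J_T\rangle\to1/4$. The bounded fields $\nabla g$ and $\omega$ agree on $e^\delta$. By (15), it suffices to show that $\mathbb J_T(Y_T\notin e^\delta)\to0$.

*Step 2: Early trapping.* Let $t_1=\lambda^{1/4}$ and $t_2=\lambda^{1/2}$. Suppose that $s(1+|y_s|)^2\le t_1$ and that $N(t_1)$ fails. Then $|y_t|\le R+2$ for $t\ge t_1$. On $[t_1,t_2]$, each other mode has posterior mass at most $4\varepsilon e^{Ct_2}=o(1)$. By (7), for small $\varepsilon$,

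$$
\operatorname{dist}(y_{t_2},e)\le C(t_1/t_2)^a+o(1)+\delta/4\le\delta/2 .
$$

Inside $e^\delta$, each other mode has posterior mass at most $4\varepsilon$ at all times. The trapping argument therefore applies from time $t_2$ on, and $z\in e^\delta$.

Using (10) on the two excluded events gives

$$
\mathbb M_{s,T}(z\notin e^\delta)\le C\lambda^de^{-bs}e^{-c\lambda^{1/8}} .
$$

Equation (9) completes the proof. ∎

*Proof of Proposition 3.*

*Step 1: Upper bound.* Let $F^0_e(x)$ be the unique flow on the spanning tree with $\sum_iF^0_{ij}=\dot w_j(x)$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. Following the continuity-equation approach of Jankowiak and Karaletsos (2019), set

$$
V_x(y)=\frac1{p_T(y)}\sum_eF^0_e(x)\,u_e\int_e\varphi(y-z)\,dz .
$$

Then $\dot p_T+\operatorname{div}(p_TV_x)=0$. For $z\in e=[m_i,m_j]$,

$$
|y-z|^2\ge\min\{|y-m_i|^2,|y-m_j|^2\}-\ell_e^2,
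$$

so $|V_x|\le Ce^{T\Delta_0^2/8}$, locally uniformly in $x$. The flow of $V_x$ in the variable $x$, started from a draw of some $\mathcal P_{x_0}$, is therefore an exact sampler with $J=V_x(Y)$.

Since $\mathbb E|J|\le C$, we have $\mathbb E|J|^2\le Ce^{T\Delta_0^2/8}$. Chebyshev's inequality gives consistency for $\alpha>\Delta_0^2/8$.

*Step 2: Lower bound.* Removing the longest tree edge splits the modes into two groups at distance $\Delta_0$. Choose $r$ with $\sqrt{2\alpha}<r<\Delta_0/2$. For any exact sampler, all $n$ outcomes lie within $r$ of a mode with probability tending to one.

Let $g$ equal one on the $r$-balls of the first group and zero on those of the second. Then $\widehat G_n(\nabla g)=0$ with probability tending to one. The true gradient converges to the sum of $\dot w_i$ over the first group, which is nonzero for a suitable $\dot w$. ∎
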